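# Lattice-free cuts from aggregated rows: non-polyhedral closures and undecidable separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A *kD lattice-free cut* for a mixed-integer program is an intersection cut derived from $k$ linear combinations of its equations. For $k=1$ these are the split cuts, whose closure is a polyhedron. We study the closure for $k\ge2$, for rational mixed-integer sets with a bounded linear relaxation and $n$ integer variables. We prove that it is always a polyhedron if and only if $k=1$ or $k\ge 2^n-1$, and that exact separation is NP-hard for every other fixed pair $(n,k)$. In particular, 2D lattice-free cuts can have a non-polyhedral closure and are NP-hard to separate with only two integer variables. For every $k\ge3$, the closure need not be semialgebraic. For every $k\ge11$, there is one fixed bounded set with $k$ integer variables for which no algorithm decides whether a given rational point violates a kD lattice-free cut.

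## 1 Introduction

Multi-row cuts for a mixed-integer program (MIP) are produced in two steps. One first forms $k$ linear combinations of the equations in which the integer variables have integral coefficients. One then applies an intersection cut of Balas [3], using a lattice-free convex set in $\mathbb R^k$. Following Dash, Dey and Günlük [7], we call the resulting inequalities *kD lattice-free cuts*. The second step has been studied intensively since the work of Andersen, Louveaux, Weismantel and Wolsey [1]. This paper concerns what is obtained when both steps are carried out in all possible ways.

For one row, the answer is classical. The cuts are the split cuts [22], and Cook, Kannan and Schrijver [6] proved that finitely many of them imply the rest. Dash, Dey and Günlük [7] sought the corresponding theory for two rows. They showed that 2D lattice-free cuts are crooked cross cuts, that the converse holds for corner relaxations, and that three rows suffice in general. They asked whether the third row is needed, and whether the cross and crooked cross closures are polyhedral. Dash, Günlük and Molinaro [9] proved that the third row is needed. Balas and Kis [4] analyzed the related gap between disjunctive cuts and intersection cuts from simplex bases.

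Polyhedrality has since been proved for many related families:

- the triangle and quadrilateral closures of a fixed two-row relaxation [5, 10];
- the cross closure [10] and the $k$-dimensional lattice closure [11];
- closures defined by lattice-free sets of bounded max-facet-width [2];
- aggregation closures of packing and covering integer programs [23].

These results do not cover the kD lattice-free cuts of a general MIP. Even after the integral coefficients have been fixed, the row multipliers range over an affine space, and the cut depends nonlinearly on the multipliers and the lattice-free set together.

Our first result determines when the theorem of Cook, Kannan and Schrijver extends to these cuts. Consider bounded rational sets with $n$ integer variables. One row gives the split closure, and a short argument shows that $2^n-1$ rows give the convex hull. We prove that for *every* number of rows in between, the closure can be non-polyhedral and its separation problem is NP-hard. For $n=2$ this shows how much the third row of [7] matters. With it one obtains the convex hull, which equals the crooked cross closure [8] and can be separated in polynomial time [13, 18]. Without it one can obtain a curved set.

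Our second result concerns $k\ge3$ rows and exactly $k$ integer variables. We show that membership in the closure of a single bounded set expresses the nonnegativity on $\mathbb N^{k-2}$ of all polynomials up to a given degree. Hence the closure need not be semialgebraic. For $k\ge11$, exact separation is undecidable, although the MIP is fixed and has only finitely many feasible integer assignments. Jeroslow [14] used Hilbert's tenth problem to show that quadratically constrained integer programming is undecidable. Here the program is linear and bounded, and the Diophantine unknowns appear as slopes of the lattice-free set.

Section 2 gives definitions and two basic facts. Section 3 constructs sets on which every useful aggregation is close to one from a prescribed family. Sections 4 and 5 prove the two main results, and Section 6 lists open questions.

## 2 Preliminaries

We consider sets
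$$P=\{(x,y)\in\mathbb Z^n\times\mathbb R^N:\ Ax+Gy=b,\ y\ge0\}$$
with rational data. The linear relaxation is denoted by $P^{LP}$, and $P$ is called *bounded* if $P^{LP}$ is a polytope. We write $\mathbb N=\{0,1,2,\dots\}$.

### 2.1 Lattice-free cuts and the $k$-row closure

Let $\Lambda$ be a real matrix with $k$ rows such that $\Lambda A$ is integral. Put $f=\Lambda b$, and let $r_j$ be the $j$th column of $-\Lambda G$. Then $f+\sum_j r_jy_j\in\mathbb Z^k$ on $P$. Let $B\subseteq\mathbb R^k$ be a closed convex set whose interior contains $f$ and no integer point. The function
$$\psi(r)=\inf\{t>0: f+r/t\in B\}$$
is nonnegative and sublinear, and $\psi(z-f)\ge1$ for all $z\in\mathbb Z^k$. The inequality
$$\sum_j\psi(r_j)y_j\ge1 \tag{1}$$
is a *kD lattice-free cut*. Restricting $B$ to maximal lattice-free sets does not change the closure, since enlarging $B$ strengthens the cut.

For any rational matrix $\Lambda$ with $k$ rows, let $P(\Lambda)$ be obtained from $P$ by replacing its equations with $\Lambda Ax+\Lambda Gy=\Lambda b$. The *$k$-row closure* is
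$$\mathcal R_k(P)=\bigcap_\Lambda \operatorname{conv}P(\Lambda).$$
The two notions give the same set.

**Lemma 2.1.** *A point $(\bar x,\bar y)\in P^{LP}$ belongs to $\mathcal R_k(P)$ if and only if it satisfies all kD lattice-free cuts.*

*Proof.* Suppose the point violates (1). Choose $\alpha$ with $\alpha_j>\psi(r_j)$ for all $j$ and $\alpha\bar y<1$. The map $y\mapsto f+\sum_jr_jy_j$ sends the simplex $T_\alpha=\{y\ge0:\alpha y\le1\}$ to a compact set without integer points. This remains true for a nearby rational $\Lambda'$ with $\Lambda'A=\Lambda A$. Thus $\alpha y\ge1$ is valid for $P(\Lambda')$.

Conversely, suppose the point is outside $\operatorname{conv}P(\Lambda)$. After invertible rational row operations, $\Lambda A\mathbb Z^n=\mathbb Z^{k'}\times\{0\}$ for some $k'\le k$. Let $Y$ be the projection of $P(\Lambda)$ onto the $y$ variables. As $\operatorname{conv}P(\Lambda)$ is invariant under translations of $x$ by $\ker\Lambda A$, we have $\bar y\notin\operatorname{conv}Y$.

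By Meyer's theorem [21], $\operatorname{conv}Y$ is empty or is a polyhedron whose recession cone consists of the $y\ge0$ satisfying the last $k-k'$ equations in homogeneous form. Take an inequality separating $\bar y$ from $Y$, namely $0\ge1$ if $Y=\emptyset$. By Farkas' lemma, adding a combination of those equations and scaling brings it to the form $\alpha y\ge1$ with $\alpha\ge0$. After slightly increasing every $\alpha_j$, we have $\alpha\bar y<1$ and $T_\alpha\cap Y=\emptyset$.

Now scale down the last $k-k'$ rows of $\Lambda$ until the corresponding coordinates of $f+\sum_jr_jy_j$ lie in $(-1,1)$ on $T_\alpha$. The image of $T_\alpha$ then has no integer point. A small closed neighborhood $B$ of this image gives $\psi(r_j)\le\alpha_j$, and so gives a violated cut. ∎

In particular, adding integer variables that are fixed to zero by equations does not change the cuts.

### 2.2 Enough rows give the convex hull

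The next fact is a simple combination of known ideas. It uses disjunctions with $2^n$ terms, as in Jörg [16], and subtracts multipliers, as in [7].

**Lemma 2.2.** *If $P$ is bounded and $k\ge2^n-1$, then $\mathcal R_k(P)=\operatorname{conv}P$.*

*Proof.* Let $p\in P^{LP}\setminus\operatorname{conv}P$. Choose a rational affine function $g$ with $g(p)>0$ and $g<0$ on $P$. The projection of $P^{LP}\cap\{g\ge0\}$ onto the $x$ variables is a rational polytope without integer points. By Doignon's theorem [12], at most $2^n$ of its inequalities $h_i(x)\ge0$ already exclude all integer points. Scale them to have integral coefficients. Every integer $x$ then satisfies $h_i(x)\le-1$ for some $i$.

We have $g<0$ on $P^{LP}\cap\{h_i\le-1\}$. Duality gives a rational row vector $\lambda_i$ such that $g+\lambda_i(Ax+Gy-b)\le0$ whenever $y\ge0$ and $h_i(x)\le-1$. This also holds when the intersection is empty, because $P^{LP}$ is a nonempty polytope and so the dual is feasible. The inequality for $i=1$ is therefore valid for the relaxation with rows $\lambda_i-\lambda_1$, $i\ne1$, and $p$ violates it. ∎

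## 3 Mixed-integer sets with prescribed aggregations

### 3.1 The construction

Let $n\le k$, and identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subseteq\mathbb R^k$. Let $\Omega$ be a finite set and $\Theta=\{\theta\in\mathbb R^\Omega_+:\sum_a\theta_a=1\}$.

A *column* is a rational linear map $c(\theta)=\sum_a\theta_ac^a$ with values in $\mathbb R^k$. A vector $v$ is identified with the column having $c^a=v$ for all $a$. A list of columns $c_1,\dots,c_N$ defines the bounded set
$$P=\Big\{(x,y)\in\mathbb Z^n\times\mathbb R^N_+:\ \sum_jy_j=1,\quad x-\sum_jy_jc_j^a=0\ \ (a\in\Omega)\Big\}. \tag{2}$$

A *frame* consists of a point $o\in\mathbb Q^k$, a finite set $I\supseteq\{1,2\}$ of *labels*, points $Z_i\in\mathbb Z^n$ for $i\in I$, and some pairs of labels called *walls*. Each wall $ij$ comes with a nonzero linear functional $w_{ij}$ and a rational basis $U_{ij}$ of its kernel. We require the following.

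- **(F1)** The pair $12$ is a wall, and $w_{12}(Z_1-o)>0$.
- **(F2)** Only multiples of the identity matrix map the kernel of every $w_{ij}$ into itself.

We always have $k\ge2$, so (F2) implies that the $w_{ij}$ span the dual of $\mathbb R^k$.

Fix a small rational $\tau\in(0,1)$ and put $v=\tau(Z_1-o)$. Our lists consist of the following columns, each carrying at least one label. Repeated columns count separately.

- **(C1)** The column $o$ with all labels, and each $Z_i$ with label $i$.
- **(C2)** For $a\in\Omega$, the column $o+\theta_av$ with label 1, and $Z_2+\theta_av$ with label 2.
- **(C3)** For each wall $ij$, $u\in U_{ij}$ and $a\in\Omega$, the column $o+\theta_au$ with labels $i,j$.
- **(C4)** Further columns, which depend on the application.
- **(C5)** For $i\in I$, the column $Z_i-\tau(\bar c_i-Z_i)$ with label $i$, where $\bar c_i$ is the average of the columns in (C1)–(C4) with label $i$.

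By (C5), $Z_i$ is a convex combination of all the columns with label $i$, with weights at least $\tau/(2N)$. These weights give a point $(Z_i,y^i)\in P$. Let $(\bar x,\bar y)$ be the average of these points, and put $\omega=\tau/(2N|I|)$.

For $a\in\Omega$, let $\Delta^a\in\mathbb R^N$ have entries $+1$ at the columns $Z_2+\theta_av$ and $o$, entries $-1$ at $o+\theta_av$ and $Z_2$, and zeros elsewhere. For a linear form $L(\theta)=\sum_aL_a\theta_a$ with all $|L_a|\le1$, define
$$p(L)=\Big(\bar x,\ \bar y+\varepsilon\sum_aL_a\Delta^a\Big).$$
Here $\varepsilon$ is a rational number with $0<\varepsilon\le\omega/(16N)$. The vectors $\Delta^a$ preserve the equations in (2), and all $\bar y_j\ge\omega$, so $p(L)\in P^{LP}$.

**Convention.** Constants in $O(\cdot)$ may depend on the frame and the list, but not on $\varepsilon$, $L$, or the cut under consideration. We write $X\asymp X'$ if both quantities are positive and each is $O$ of the other. We take $\varepsilon$ sufficiently small in terms of these constants.

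Suppose the frame and $\tau$ are fixed and the entries of the columns are bounded. Then the constants in this section grow only through $1/\omega$ and sums over $\Omega$. They are therefore polynomial in $N$, and it suffices to take $\varepsilon\le N^{-C}$ for a fixed $C$.

### 3.2 The intended cuts

Call linear functionals $(\ell_i^*)_{i\in I}$ on $\mathbb R^k$ *admissible* if
$$\max_i\ell_i^*(z-o)\ge1\quad(z\in\mathbb Z^n),\qquad \ell_i^*(Z_i-o)=1>\ell_j^*(Z_i-o)\quad(j\ne i).$$
The *cell* $K_i$ is the cone of vectors at which $\ell_i^*$ attains the maximum.

**Lemma 3.1.** *Let $\theta\in\Theta$ be rational with $L(\theta)>0$. Suppose that for some admissible family, $c(\theta)-o\in K_i$ for every column $c$ and every label $i$ of $c$. Then $p(L)\notin\mathcal R_k(P)$.*

*Proof.* The $k$ equations $x-o=\sum_jy_j(c_j(\theta)-o)$ are rational combinations of those in (2). By sublinearity,
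$$\sum_jy_j\max_i\ell_i^*(c_j(\theta)-o)\ge1$$
is valid for this relaxation. It is tight at each $y^i$. Its left-hand side at $p(L)$ is thus $1-\varepsilon L(\theta)(\ell_1^*-\ell_2^*)(v)<1$. ∎

### 3.3 Arbitrary cuts

We now describe any kD lattice-free cut violated by $p(L)$. Its multipliers consist of a $k\times k$ matrix $S_a$ for each block of equations in (2), and a vector $f$ for $\sum_jy_j=1$. Put
$$\Pi=\sum_aS_a,\qquad S(c)=\sum_aS_ac^a.$$
Then $\Pi\mathbb Z^n\subseteq\mathbb Z^k$ and $r_j=S(c_j)-f$.

For each label $i$, choose a linear functional $\ell_i\le\psi$ that agrees with $\psi$ at $\Pi Z_i-f$. Let $\eta\ge0$ be the least number such that
$$1\le\ell_i(\Pi Z_i-f)\le1+\eta,\qquad 0\le(\psi-\ell_i)(S(c)-f)\le\eta \tag{3}$$
for every $i$ and every column $c$ with label $i$. Put $\kappa=1-\psi(\Pi o-f)$. Since $o$ has all labels, (3) gives
$$\ell_i\Pi(Z_i-o)=\kappa+O(\eta), \tag{4}$$
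$$(\ell_i-\ell_j)S(c-o)\ge-2\eta\quad\text{if $c$ has label $i$ and $j\in I$.} \tag{5}$$
Finally, let $\sigma_a=(\ell_1-\ell_2)S_av$ and $\sigma=\sum_a\sigma_a=(\ell_1-\ell_2)\Pi v$.

**Lemma 3.2.** *We have $\sigma>0$. With $\delta=\eta/\sigma$, there is $\theta\in\Theta$ such that $\sigma_a/\sigma=\theta_a+O(\delta)$ for all $a$, and*
$$\delta<\frac{4\varepsilon}{\omega}L(\theta). \tag{6}$$
*In particular, $\delta=O(\varepsilon)$, and a bound $L(\theta)\le O(\delta)$ is impossible for small $\varepsilon$.*

*Proof.* The left-hand side of (1) at $y^i$ equals $\ell_i(\Pi Z_i-f)+\sum_jy^i_j(\psi-\ell_i)(r_j)$. At $\bar y$ it is therefore at least $1+\omega\eta$. By (3), its value on $\Delta^a$ is within $2\eta$ of $-\sigma_a$. Since the cut is violated,
$$\omega\eta/2<\varepsilon\sum_aL_a\sigma_a. \tag{7}$$
By (5) and (C2), $\sigma_a\ge-2\eta$, so the sum in (7) is at most $\sigma+4N\eta$. Hence $\omega\eta/4<\varepsilon\sigma$, which gives $\sigma>0$ and $\delta=O(\varepsilon)$.

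Let $\theta$ be the positive part of $(\sigma_a/\sigma)_a$, normalized to have sum one. Then $\theta_a=\sigma_a/\sigma+O(\delta)$, and (6) follows from (7). ∎

By (5) and (C3), $|(\ell_i-\ell_j)S_au|\le2\eta$ for each wall $ij$ and $u\in U_{ij}$. Summing over $a$ gives numbers $\rho_{ij}$ with
$$(\ell_i-\ell_j)\Pi=\rho_{ij}w_{ij}+O(\eta). \tag{8}$$

**Lemma 3.3.** *Suppose $\rho_{ij}\asymp\sigma$ for every wall. Then $\Pi$ is nonsingular, and*
$$\Pi^{-1}f=o+O(\delta),\qquad \Pi^{-1}S(c)=c(\theta)+O(\delta)\quad\text{for every column $c$ in the list.} \tag{9}$$

*Proof.* The functionals $\tilde w_{ij}=(\ell_i-\ell_j)\Pi/\rho_{ij}=w_{ij}+O(\delta)$ span the dual space, so $\Pi$ is nonsingular. By (3), each is $O(\delta)$ on $o-\Pi^{-1}f$. This proves the first estimate.

Fix $a$, and let $T=\Pi^{-1}S_a$ and $\delta'=\delta(1+\|T\|)$. For $u\in U_{ij}$ we have $\tilde w_{ij}(Tu)=O(\delta)$, so $w_{ij}(Tu)=O(\delta')$. By (F2), the linear map that sends $T$ to all these values has the scalar matrices as its kernel. Thus $T=t\,\mathrm{Id}+O(\delta')$ for some $t$. By (F1),
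$$\frac{\sigma_a}{\sigma}=\frac{\tilde w_{12}(Tv)}{\tilde w_{12}(v)}=t+O(\delta').$$
Hence $T=\theta_a\mathrm{Id}+O(\delta')$. As $\delta$ is small, this forces $\|T\|=O(1)$, and so $T=\theta_a\mathrm{Id}+O(\delta)$. ∎

When the lemma applies, we replace $S,f,\psi,\ell_i$ with $\Pi^{-1}S,\Pi^{-1}f,\psi\circ\Pi,\ell_i\circ\Pi$. We may then assume $\Pi=\mathrm{Id}$. The relations above are unchanged, and $\psi(z-f)\ge1$ for all $z\in\mathbb Z^n$.

The next lemma supplies frames. It uses the chain of triangles familiar from indecomposability proofs for polytopes [24].

**Lemma 3.4.** *Let $\lambda_1,\dots,\lambda_{k+1}$ be affinely independent linear functionals on $\mathbb R^k$. Let the walls be $12$, $1i$ and $2i$ for $3\le i\le k+1$, with $w_{ij}=\lambda_j-\lambda_i$, and assume (F1). Then (F2) holds. For any cut violated by $p(L)$ there is $\rho\asymp\sigma$ with*
$$(\ell_i-\ell_j)\Pi=\rho(\lambda_j-\lambda_i)+O(\eta)\qquad(1\le i,j\le k+1). \tag{10}$$
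*In particular, Lemma 3.3 applies.*

*Proof.* The functionals $w_{12}$ and $w_{2i}$ are independent, and their sum is $w_{1i}$. If all three are left eigenvectors of a matrix, their eigenvalues coincide. This holds for every $i$, and the $w_{ij}$ span, which proves (F2).

Adding (8) around the same triangle gives $\rho_{1i}=\rho_{12}+O(\eta)$ and $\rho_{2i}=\rho_{12}+O(\eta)$. Take $\rho=\rho_{12}$. Then (10) holds, and $\sigma=\rho\,w_{12}(v)+O(\eta)$ gives $\rho\asymp\sigma$. ∎

## 4 Closures between the split closure and the convex hull

In this section we prove the following classification.

**Theorem 4.1.** *Fix positive integers $n$ and $k$, and consider bounded sets $P$ with $n$ integer variables.*

1. *If $k=1$ or $k\ge2^n-1$, then $\mathcal R_k(P)$ is always a rational polytope.*
2. *If $2\le k\le2^n-2$, then $\mathcal R_k(P)$ is not a polyhedron for some $P$. Moreover, given $P$ and a rational point of $P^{LP}$, it is NP-hard to decide whether the point violates a kD lattice-free cut.*

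Part 1 follows from [6, 22] and Lemma 2.2. For part 2 it suffices to take $n=\lceil\log_2(k+2)\rceil\le k$, since further integer variables can be fixed to zero.

### 4.1 A frame with one free parameter

We need two cells whose common boundary can rotate.

**Lemma 4.2.** *Let $k\ge2$ and $n=\lceil\log_2(k+2)\rceil$. There are a frame, labels $i_+,i_-$, rational vectors $v_+,v_-$, and finitely many constant labelled columns, including $o+v_+$ with label $i_+$ and $o+v_-$ with label $i_-$, with the following properties.*

*(a) For each $s\in[0,1]$ there is an admissible family with $sv_++(1-s)v_-\in K_{i_+}\cap K_{i_-}$. For this family, $U_{ij}\subseteq K_i\cap K_j$ for every wall, and the constant columns satisfy the condition of Lemma 3.1. Each $K_i$ contains a neighborhood of $Z_i-o$ that does not depend on $s$.*

*(b) Suppose (C4) includes the constant columns and $p(L)$ violates a cut. Then Lemma 3.3 applies, and $\mu=(\ell_{i_+}-\ell_{i_-})\Pi$ satisfies $\mu=O(\sigma)$ and $\mu(v_+-v_-)\asymp\sigma$.*

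*Proof.* **Case 1: $k=2$.** Let $o=(\frac12,\frac12)$. Write vectors in the basis $(\frac12,\frac12),(-\frac12,\frac12)$, and functionals in the dual basis. Then $\mathbb Z^2-o$ consists of the integer pairs with odd sum. Let
$$Z_1-o=(1,0),\quad Z_2-o=(0,1),\quad Z_3-o=(-1,0),\quad Z_4-o=(0,-1).$$
The walls $12,23,34$ have functionals $(1,-2),(1,1),(-1,1)$ and kernel bases $(2,1),(-1,1),(-1,-1)$, respectively. Condition (F1) holds. So does (F2), since a matrix preserving three distinct lines in the plane is scalar. Take $i_+=1$, $i_-=4$, $v_+=(2,-3)$ and $v_-=(1,-2)$.

For $\beta\in[\frac13,\frac12]$, put
$$\ell_1^*=(1,2\beta-1),\quad\ell_2^*=(\beta,1),\quad\ell_3^*=(-1,-\beta),\quad\ell_4^*=(-\beta,-1).$$
The entries of an integer pair with odd sum have absolute values that differ by at least one. Also $\ell_j^*(Z_i-o)\le\frac12$ for $j\ne i$. So the family is admissible, with the required neighborhoods. Substitution shows that $U_{ij}\subseteq K_i\cap K_j$.

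On the segment $[v_-,v_+]$ we have $\ell_2^*,\ell_3^*\le0<\ell_1^*,\ell_4^*$. The functional $\ell_1^*-\ell_4^*$ equals $2-4\beta\ge0$ at $v_+$ and $1-3\beta\le0$ at $v_-$. It vanishes on the segment at $s=(3\beta-1)/(1-\beta)$, which ranges over $[0,1]$. This proves (a).

For (b), let $\beta'=\ell_2\Pi(Z_1-o)$. By (4) and (8), up to $O(\eta)$,
$$\ell_1\Pi=(\kappa,2\beta'-\kappa),\quad\ell_2\Pi=(\beta',\kappa),\quad\ell_3\Pi=(-\kappa,-\beta'),\quad\ell_4\Pi=(-\beta',-\kappa).$$
Thus $\sigma=\tau(\kappa-\beta')+O(\eta)$. Applying (5) to $o+v_\pm$ gives $2\beta'-O(\eta)\le\kappa\le3\beta'+O(\eta)$. Hence $\kappa$, $\beta'$ and $\kappa-\beta'$ are all $\asymp\sigma$. Up to $O(\eta)$, the three numbers $\rho_{ij}$ are $\kappa-\beta'$, $\kappa+\beta'$ and $\kappa-\beta'$, and $\mu(v_+-v_-)=\kappa-\beta'$. This proves (b).

**Case 2: $k\ge3$.** Now $3\le n\le k$. Let $o$ be the center of $[0,1]^n$. Partition $\{0,1\}^n$ into the four singletons
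$$Q_0=\{e_1+e_2\},\quad Q_1=\{0\},\quad Q_3=\{e_1\},\quad Q_4=\{e_2\}$$
and the faces $F_j=\{x_3=\dots=x_{j-1}=0,\ x_j=1\}$ for $3\le j\le n$. There are $n+2$ parts. Split faces into opposite facets until there are $k+2$ parts $Q_0,\dots,Q_{k+1}$, and choose $Z_i\in Q_i$.

For $i\ge1$, let $\ell_i^*(r)$ be the average of $\pm2r_l$ over the coordinates $l$ that are fixed on $Q_i$. The sign is positive when the coordinate is fixed to one. For $\beta\in[\frac23,\frac43]$, put
$$\ell_0^*=-\ell_1^*+(2-\beta)\ell_3^*+\beta\ell_4^*. \tag{11}$$
This is a weighted average of the same kind for $Q_0$, with weights at least $1/(3n)$. For $z\in\mathbb Z^n$, the part containing the nearest $0$–$1$ vector has $\ell_i^*(z-o)\ge1$. Thus the family is admissible, and its strict inequalities hold uniformly in $\beta$.

The differences $\ell_i^*-\ell_1^*$, $2\le i\le k+1$, have no common zero $u\ne0$ in $\mathbb R^n$. Such a vector would have $u_1=u_2=0$, and we may assume that its first nonzero entry $u_j$ is positive. The part containing the indicator vector of its positive entries lies in $F_j$, so its functional is positive at $u$. The part containing the indicator vector of its negative entries is not $Q_0$, and its functional is nonpositive at $u$. This is a contradiction.

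We can therefore extend $\ell_1^*,\dots,\ell_{k+1}^*$ to affinely independent rational functionals on $\mathbb R^k$. Extend $\ell_0^*$ by (11). Put $\lambda_i=-\ell_i^*$ and use the walls of Lemma 3.4. Admissibility gives (F1).

We specify a vector of $\mathbb R^k$ by the values of $\lambda_1,\dots,\lambda_{k+1}$ up to a common additive constant. It lies in $K_i$ when $\lambda_i$ is smallest among $\lambda_0,\dots,\lambda_{k+1}$.

- For a wall $ij$, take $\lambda_i=\lambda_j=0$, take $\lambda_1=\frac12$ if $1\notin\{i,j\}$, and set the other values to 1. Then $\lambda_0\ge\frac16$. Choose $U_{ij}$ near this vector.
- For $v_\pm$, take $\lambda_3=0$ and $\lambda_1=1\mp\frac13$, and set the other values to 1. Let $i_+=3$ and $i_-=0$.
- For $l\in\{2\}\cup\{5,\dots,k+1\}$, let $u_l$ have $\lambda_l=1$ and the other values zero. Include the column $o+u_l$ with labels 0 and 3.

Property (a) now holds with $\beta=\frac43-\frac23s$.

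For (b), use $Z_0=Z_3+Z_4-Z_1$ together with (4) and (10). Since $\ell_3^*(Z_4-o)=1-4/n$ and $\ell_3^*(Z_1-o)=1-2/n$, we obtain
$$\ell_3\Pi(Z_0-o)=\kappa-2\rho/n+O(\eta),\qquad\text{so}\qquad\mu(Z_0-o)=-2\rho/n+O(\eta).$$
By (5), $\mu(u_l)=O(\eta)$. Modulo the span of the $u_l$, the vector $Z_0-o$ equals $\frac3n(v_--v_+)$. Hence $\mu(v_+-v_-)=\frac23\rho+O(\eta)\asymp\sigma$. Also $\mu(v_+)\ge-2\eta$ and $\mu(v_-)\le2\eta$, so both values are $O(\sigma)$. As $v_+$, $v_-$ and the $u_l$ form a basis, $\mu=O(\sigma)$. ∎

### 4.2 Imposing bilinear equations

Let $g_l,h_l$ be finitely many rational linear forms on $\mathbb R^\Omega$ with coefficients in $[-1,1]$, such that $h_l\ge0$ on $\Theta$. Use the frame of Lemma 4.2. Let (C4) consist of its constant columns and the columns
$$o+h_l(\theta)v_-+g_l(\theta)(v_+-v_-)\qquad\text{with labels }i_+,i_-. \tag{12}$$
Choose $\tau$ so small that, for $\theta\in\Theta$, the columns $Z_2+\theta_av$ and those in (C5), minus $o$, lie in the neighborhoods of Lemma 4.2(a). This choice depends only on $k$.

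**Proposition 4.3.**

*(a) If a rational $\theta\in\Theta$ and $s\in[0,1]$ satisfy $L(\theta)>0$ and $g_l(\theta)=s\,h_l(\theta)$ for all $l$, then $p(L)\notin\mathcal R_k(P)$.*

*(b) If $p(L)\notin\mathcal R_k(P)$, there are $\theta\in\Theta$, $s\in[0,1]$ and $\delta\ge0$ satisfying (6) and $g_l(\theta)=s\,h_l(\theta)+O(\delta)$ for all $l$. For fixed $k$, the constants are polynomial in $N$.*

*Proof.* In (a), column (12) at $\theta$ equals $o+h_l(\theta)(sv_++(1-s)v_-)$. Apply Lemmas 4.2(a) and 3.1.

For (b), Lemma 2.1 gives a violated cut. Apply Lemmas 3.2 and 4.2(b), normalize $\Pi=\mathrm{Id}$, and put $s=-\mu(v_-)/\mu(v_+-v_-)$. By (5), $s$ is within $O(\delta)$ of $[0,1]$. Applying (5) and (9) to (12) gives
$$\mu(v_+-v_-)\big(g_l(\theta)-s\,h_l(\theta)\big)=O(\eta)+O(\sigma\delta).$$
Divide by $\mu(v_+-v_-)\asymp\sigma$, and move $s$ to the nearest point of $[0,1]$. ∎

*Proof of Theorem 4.1, part 2.* **Non-polyhedrality.** Take $\Omega=\{0,1,2\}$ and the equations $\theta_1=s\theta_0$, $\theta_2=s\theta_1$. For $F(s)=F_0+F_1s+F_2s^2$ with coefficients in $[-1,1]$, let $L_a=-F_a$.

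If $F$ is negative somewhere on $[0,1]$, it is negative at a rational point, and $p(L)\notin\mathcal R_k(P)$ by Proposition 4.3(a). If $F\ge0$ on $[0,1]$ and $p(L)\notin\mathcal R_k(P)$, then (b) gives
$$L(\theta)=-\theta_0F(s)+O(\delta)\le O(\delta),$$
contradicting (6). Thus $p(L)\in\mathcal R_k(P)$ exactly when $F\ge0$ on $[0,1]$. For $F_2=\frac12$ and $F_1\in[-1,0]$, this condition reads $F_0\ge F_1^2/2$. Since $p(L)$ is affine in $F$, the closure is not a polyhedron.

**NP-hardness.** We reduce from Subset Sum [17]: given positive integers $m_0,m_1,\dots,m_q$, decide whether $\sum_{i=1}^qm_iz_i=m_0$ for some $z\in\{0,1\}^q$. We store $z$ in the digits of $s$, an idea due to Matsui [20].

Let $M=\sum_{i=0}^qm_i$ and $\Omega=\{1,\dots,q\}^2\times\{0,1\}^2$. Write $X_{ij}^{\alpha\beta}=q^2\theta_{(i,j,\alpha,\beta)}$ and $z_i=X_{ii}^{11}$. For all $i,j$, impose
$$\sum_{\alpha,\beta}X_{ij}^{\alpha\beta}=1,\qquad X_{ij}^{10}+X_{ij}^{11}=z_i,\qquad X_{ij}^{01}+X_{ij}^{11}=z_j,$$
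$$\sum_im_iz_i=m_0,\qquad\sum_j4^{-j}z_j=s,\qquad\sum_j4^{-j}X_{ij}^{11}=sz_i.$$
After substituting $1=\sum_a\theta_a$ and dividing by $2q^2M$, these have the form $g_l=sh_l$, with $h_l=0$ for the linear equations. Let $L=\sum_a\theta_a$. A Subset Sum solution gives a solution of this system, so $p(L)\notin\mathcal R_k(P)$.

Conversely, suppose $p(L)\notin\mathcal R_k(P)$. Then the system holds up to $O(M\varepsilon)$ with $X\ge0$. Put $C_{ij}=X_{ij}^{11}-z_iz_j$, so that $C_{ii}=z_i(1-z_i)$. Up to $O(M\varepsilon)$,
$$C_{ij}=X_{ij}^{11}X_{ij}^{00}-X_{ij}^{10}X_{ij}^{01},\qquad C_{ii}=(X_{ij}^{11}+X_{ij}^{10})(X_{ij}^{01}+X_{ij}^{00}),$$
and similarly for $C_{jj}$. Hence $|C_{ij}|\le\min(C_{ii},C_{jj})+O(M\varepsilon)$.

The equations involving $s$ give $\sum_j4^{-j}C_{ij}=O(M\varepsilon)$. As $\sum_{j>i}4^{-j}\le\frac13 4^{-i}$, it follows that
$$\tfrac23\,4^{-i}C_{ii}\le\sum_{j<i}4^{-j}C_{jj}+O(M\varepsilon).$$
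Induction gives $4^{-i}C_{ii}\le3^i\,O(M\varepsilon)$. So $z$ is within $12^q\,O(M\varepsilon)$ of a $0$–$1$ vector $z'$, and
$$\Big|\sum_im_iz_i'-m_0\Big|\le12^qM^2\,O(\varepsilon).$$
Take $\varepsilon=(12^qM^2N^C)^{-1}$ for a sufficiently large constant $C$ depending on $k$. The right-hand side is then less than one, so $z'$ is a solution. Both $P$ and $p(L)$ can be written down in polynomial time. ∎

## 5 Closures that encode Diophantine problems

Section 4 used only finitely many integer points to constrain a cut. We now use distant integer points to force the free parameters of the cut to be nearly integral.

**Theorem 5.1.** *Let $k\ge3$, $d=k-2$ and $D\ge1$. There are a bounded set $P$ with $k$ integer variables and a rational affine map $F\mapsto p_F$, defined on polynomials of degree at most $D$ in $d$ variables, with the following property. If all coefficients of $F$ lie in $[-1,1]$, then $p_F\in P^{LP}$ and*
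$$p_F\in\mathcal R_k(P)\iff F(m)\ge0\ \text{ for all }m\in\mathbb N^d.$$

### 5.1 The frame and the columns

Take $n=k$, with coordinates $(x_0,\dots,x_d,t)$ and unit vectors $e_0,\dots,e_d,e_t$. Let $o=(e_0+e_t)/2$. The *lower* labels $1,\dots,k+1$ will control the aggregation. Two *upper* labels $+$ and $-$ will carry the integer parameters.

On the hyperplane $t=0$, put $q(x)=\sum_{l=2}^d(x_l-1)$ and
$$\lambda_1=\tfrac12(1-x_0+x_1-q),\qquad\lambda_2=\tfrac12(1+x_0-x_1-q),$$
$$\lambda_3=x_0+x_1-q,\qquad\lambda_4=2-x_0-x_1-q,\qquad\lambda_{l+3}=x_l\quad(2\le l\le d).$$
Each of these affine functions is a unique linear functional of $r=(x,0)-o$, which we denote by the same symbol.

At an integer point, either $x_l\le0$ for some $l\ge2$, or $q\ge0$ and one of $\lambda_1,\dots,\lambda_4$ is nonpositive. Also, $\lambda_1+\lambda_2+\sum_{l\ge2}x_l=d$. Therefore, on this hyperplane,
$$\min_i\lambda_i\le0\ \text{ at integer points},\qquad\min_i\lambda_i\le1\ \text{ everywhere}. \tag{13}$$

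Let $Z_1,\dots,Z_4$ have $t=0$, $x_2=\dots=x_d=1$, and $(x_0,x_1)$ equal to $(1,0),(0,1),(0,0),(1,1)$, respectively. Let $Z_{l+3}=Z_3-e_l$ for $2\le l\le d$. At $Z_i$, the function $\lambda_i$ is zero and all the others are positive.

The functions $x_0-\frac12,\ x_1-\frac12,\ 1-q,\ x_2,\dots,x_d$ are linearly independent. So the only linear relation among the $\lambda_i$, up to scaling, is $\lambda_3+\lambda_4-2\lambda_1-2\lambda_2=0$. Its coefficients do not sum to zero, and hence the $\lambda_i$ are affinely independent. We use the walls of Lemma 3.4.

At the point with $x_0=x_1=1/(2d+2)$ and $x_l=d/(d+1)$ for $l\ge2$, all the $\lambda_i$ are equal except $\lambda_4$, which is larger. Replacing $x_0,x_1$ with $1-x_0,1-x_1$ gives the same statement for $\lambda_3$. Every wall avoids label 3 or label 4. By affine independence, we can perturb one of these two vectors so that the two labels of a given wall are the only minimizers. We can thus choose each $U_{ij}$ to consist of vectors with $r_t<0$ at which $\lambda_i=\lambda_j$ is minimal.

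Put $Y=e_t/2$ and $Z_\pm=o+Y\pm e_0/2$. Let $\Omega=\{0,\dots,d\}^{D+2}$, viewed as a set of words. Let $M_l(\theta)$ be the sum of $\theta_a$ over the words beginning with $l$, and put
$$V_l(\theta)=M_0(\theta)e_l-M_l(\theta)e_0\qquad(1\le l\le d).$$
Let $\mathcal W$ consist of the $V_l$ and all maps $\theta_ae_j-\theta_{a'}e_i$, where $a$ and $a'$ differ in just one position and have letters $i$ and $j$ there, respectively. The columns (C4) are as follows.

| Columns | Labels |
|---|---|
| $o+e_0$ | $4,\ +$ |
| $o-e_0$ | $3,\ -$ |
| $o+Y+e_0$ | $+$ |
| $o+Y-e_0$ | $-$ |
| $o+Y$, and $o+Y\pm W$ for $W\in\mathcal W$ | $+,\ -$ |
| $o+M_0Y\pm4V_l$ for $1\le l\le d$ | $+,\ -$ |

Choose $\tau$ so small that the following hold for all $\theta\in\Theta$.

- If $c$ is $Z_2+\theta_av$ or a column of (C5) with a lower label, then $r=c(\theta)-o$ has $r_t<0$, and the label of $c$ minimizes $\lambda_i(r)$.
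- If $c$ is the column of (C5) with label $\pm$, then $c(\theta)-o$ is a positive combination of $e_t$ and $\pm e_0$.

The second condition can be met because the terms $\pm W$ and $\pm4V_l$ cancel in $\bar c_\pm$.

For each monomial $m_1^{\beta_1}\cdots m_d^{\beta_d}$ of degree at most $D$, fix a word with $\beta_l$ copies of each letter $l\ge1$ and zeros elsewhere. Given $F$, let the coefficient of $L$ at this word be minus the coefficient of the monomial in $F$. Set the other coefficients of $L$ to zero, and let $p_F=p(L)$.

For a vector $\xi=(\xi_0,\dots,\xi_d)$, write $\xi^\otimes_a=\prod_h\xi_{a_h}$. If $\tilde F$ is the homogenization of $F$ to degree $D$, then
$$L(\xi^\otimes)=-\xi_0^2\,\tilde F(\xi). \tag{14}$$

### 5.2 Obtaining a cut from a negative value

**Lemma 5.2.** *If $F(m)<0$ for some $m\in\mathbb N^d$, then $p_F\notin\mathcal R_k(P)$.*

*Proof.* Let $\pi(r)=r_0+\sum_{l=1}^d m_lr_l$, $\xi=(1,m)/(1+\sum_lm_l)$ and $\theta=\xi^\otimes\in\Theta$. Then $L(\theta)>0$, $M_0(\theta)>0$, and $\pi(W(\theta))=0$ for all $W\in\mathcal W$. For small $\gamma>0$, define
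$$\ell_i^*(r)=-2r_t-\gamma\lambda_i(r)\quad(1\le i\le k+1),\qquad\ell_\pm^*(r)=(2-\gamma)r_t\pm\gamma\pi(r).$$
For $z\in\mathbb Z^k$, the maximum of these functionals at $z-o$ is at least one:

- If $z_t=0$, this follows from (13).
- If $z_t=1$, it follows from $\pi(z-o)\in\frac12+\mathbb Z$.
- If $z_t\le-1$, the maximum is at least $3(1-\gamma)$ by (13).
- If $z_t\ge2$, it is at least $\frac32(2-\gamma)$.

At a fixed vector with $r_t<0$, for small $\gamma$, the maximizers are the lower labels that minimize $\lambda_i$. At a fixed vector with $r_t>0$, they are the upper labels that maximize $\pm\pi(r)$. There are finitely many columns, so one $\gamma$ works for all of them. Since $\ell_i^*(Z_i-o)=1$ for every label, the family is admissible, and every column with $(c(\theta)-o)_t\ne0$ satisfies the condition of Lemma 3.1.

The remaining values of $c(\theta)-o$ are $0$ and $\pm e_0$. At $e_0$ the maximum is $\gamma$, attained by labels $4$ and $+$. At $-e_0$ it is attained by $3$ and $-$. Lemma 3.1 now applies. ∎

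### 5.3 Obtaining a negative value from a cut

**Lemma 5.3.** *If $F\ge0$ on $\mathbb N^d$, then $p_F\in\mathcal R_k(P)$.*

*Proof.* Suppose $p_F$ violates a cut. Apply Lemmas 3.2–3.4 and normalize $\Pi=\mathrm{Id}$. Let $\mu=\ell_+-\ell_-$ and $\mu_l=\mu(e_l)$. By (5) for the columns $o\pm e_0$, and by (10),
$$\mu_0=(\ell_4-\ell_3)(e_0)+O(\eta)=2\rho+O(\eta)\asymp\sigma.$$

**Step 1: $\theta$ is close to a product.** By (5), $\mu(Y)=O(\eta)$ and $\mu(S(W))=O(\eta)$ for $W\in\mathcal W$. Choose $j\in\{0,\dots,d\}$ maximizing $|\mu_j|$, and put $\zeta_l=\mu_l/\mu_j\in[-1,1]$. Both $\sigma$ and $\|\mu\|$ are $O(|\mu_j|)$, so (9) gives $\mu(W(\theta))/\mu_j=O(\delta)$. Thus
$$\theta_a=\zeta_i\theta_{a'}+O(\delta)$$
whenever $a'$ is obtained from $a$ by changing one letter $i$ to $j$. Changing the letters one at a time gives
$$\theta_a=\theta_{j\cdots j}\,\zeta_a^\otimes+O(\delta).$$
Summing over $a$ shows that $\theta_{j\cdots j}\asymp1$. Since $\theta\ge0$, the words with one letter different from $j$ give $\zeta_l\ge-O(\delta)$.

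Let $\xi$ be the positive part of $\zeta$, normalized to have sum one. As $\theta$ and $\xi^\otimes$ both have sum one,
$$\theta=\xi^\otimes+O(\delta),\qquad M_l(\theta)=\xi_l+O(\delta). \tag{15}$$
By (14), $L(\theta)=O(\xi_0^2)+O(\delta)$. Inequality (6) therefore gives
$$\xi_0>0,\qquad\delta=O(\varepsilon\,\xi_0^2). \tag{16}$$
This bound is what makes the next step valid however small $\xi_0$ is.

**Step 2: the ratios $\xi_l/\xi_0$ are close to integers.** Put
$$g=\psi-\tfrac12(\ell_++\ell_-),\qquad C=o+Y-f=Y+O(\delta).$$
The function $g$ is nonnegative and sublinear. By (3), $g(S(c)-f)\le\eta$ for every column with both upper labels. Also $|\mu(C)|\le\eta$, so the columns $o+Y\pm e_0$ give $g(C\pm e_0)\le\mu_0/2+O(\eta)$. By convexity,
$$g(C+2\beta e_0)\le|\beta|\mu_0+O(\eta)\qquad(|\beta|\le\tfrac12). \tag{17}$$

The vectors $e_0,S(V_1),\dots,S(V_d),C$ are within $O(\delta)$ of
$$e_0,\qquad\xi_0e_l-\xi_le_0\quad(1\le l\le d),\qquad Y.$$
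The matrix formed by the latter vectors has an inverse of norm $O(1/\xi_0)$. By (16), so does the matrix formed by the former. Each vector $u$ in the former basis satisfies $g(C\pm u)=O(\sigma)$.

A vector $E=O(\delta/\xi_0)$ has coefficients $O(\delta/\xi_0^2)$ in this basis. By (16), their absolute values sum to at most one. Convexity gives
$$g(C+E)=O(\sigma\delta/\xi_0^2). \tag{18}$$

Fix $l\in\{1,\dots,d\}$ and let $\tilde m=\xi_l/\xi_0$. Choose $\beta$ with $\beta-\tilde m\in\frac12+\mathbb Z$ and $|\beta|=\frac12-\operatorname{dist}(\tilde m,\mathbb Z)$. Put $u=e_l+(\beta-\tilde m)e_0$. Both points $o+Y\pm u$ are integral, so $\psi(C\pm u)\ge1$. Applying (3) at $Z_\pm$ gives $(\ell_++\ell_-)(C)\le2-\mu_0/2+2\eta$. Hence
$$g(C+u)+g(C-u)\ge\mu_0/2-2\eta. \tag{19}$$

For an upper bound, let $r^\pm=S(o+M_0Y\pm4V_l)-f$. We have $g(r^\pm)\le\eta$. By (9) and (15),
$$r^\pm/\xi_0=Y\pm4(e_l-\tilde me_0)+O(\delta/\xi_0).$$
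Therefore
$$C\pm u=\tfrac14\,\frac{r^\pm}{\xi_0}+\tfrac12(C\pm2\beta e_0)+\tfrac14(C+E^\pm),\qquad E^\pm=O(\delta/\xi_0).$$
By (17) and (18),
$$g(C+u)+g(C-u)\le|\beta|\mu_0+O(\sigma\delta/\xi_0^2).$$
Comparing with (19), and using $\mu_0\asymp\sigma$, we obtain
$$\operatorname{dist}(\xi_l/\xi_0,\mathbb Z)=O(\delta/\xi_0^2).$$

**Step 3: the contradiction.** Let $m\in\mathbb N^d$ be a nearest integer vector to $(\xi_l/\xi_0)_{l\ge1}$. Then $\xi_0(1,m)=\xi+O(\delta/\xi_0)$. Both vectors lie in a fixed bounded set, on which the gradient of $\tilde F$ is $O(1)$. By (14) and (15),
$$L(\theta)=-\xi_0^2\tilde F(\xi)+O(\delta)=-\xi_0^{D+2}F(m)+O(\delta)\le O(\delta).$$
This contradicts (6). ∎

None of the constants depends on $F$, so a single rational $\varepsilon$ works for all $F$. Lemmas 5.2 and 5.3 therefore prove Theorem 5.1.

### 5.4 Consequences

**Corollary 5.4.** *In each of the following cases there is a fixed bounded set $P$ with $k$ integer variables that has the stated property.*

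1. *For $k\ge3$, the closure $\mathcal R_k(P)$ is not semialgebraic.*
2. *For $k\ge4$, it is NP-hard to decide whether a given rational point of $P^{LP}$ violates a kD lattice-free cut.*
3. *For $k\ge11$, no algorithm decides whether a given rational point of $P^{LP}$ violates a kD lattice-free cut.*

*Proof.* For part 1, take $D=2$ and
$$F_s(m)=\frac{(m_1-s)^2-\frac14}{1+s^2}.$$
The set of $s>0$ with $p_{F_s}\in\mathcal R_k(P)$ is $\frac12+\mathbb N$, which is not semialgebraic. The map $s\mapsto p_{F_s}$ is a rational function, so $\mathcal R_k(P)$ is not semialgebraic either.

For the other parts, note that an integer polynomial $H$ has a zero in $\mathbb N^d$ exactly when $H^2-\frac12$ is negative somewhere on $\mathbb N^d$. The latter polynomial can be scaled to have coefficients in $[-1,1]$.

Manders and Adleman [19] proved that deciding whether $\alpha m_1^2+\beta m_2=\gamma$ has a solution in natural numbers is NP-complete, where $\alpha,\beta,\gamma$ are natural numbers given in binary. This gives part 2 with $D=4$.

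Matiyasevich's nine unknowns theorem, proved in Jones [15], states that every recursively enumerable set of positive integers has the form
$$\{\alpha: H(\alpha,m)=0\text{ for some }m\in\mathbb N^9\}$$
for an integer polynomial $H$. Fix such an $H$ for a set that is not recursive, and take $D=2\deg H$. This gives part 3. ∎

For a given rational $\Lambda$, membership in $\operatorname{conv}P(\Lambda)$ is decidable. So for the set in part 3, no computable function of the point bounds the encoding size of the smallest multiplier matrix that separates it.

## 6 Concluding remarks

All of our examples have a fixed number of integer variables, so their convex hulls are rational polytopes that can be separated in polynomial time. The difficulty comes from requiring a cut to be derived from few rows. Dash, Dey and Günlük [7] suggested applying disjunctions directly as an alternative to searching for lattice-free sets. When the rows must also be chosen, Theorem 4.1 gives a worst-case reason to prefer this approach.

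The results concern exact separation, and the violations in our constructions can be very small. They do not rule out efficient separation up to a fixed tolerance. They also use arbitrary aggregations, and so do not apply to cuts restricted to rows of simplex tableaux.

We do not know the least $k$ for which separation is undecidable. By Theorem 5.1, an algorithm for $k=4$ that takes $P$ as input would decide the solvability over $\mathbb N$ of Diophantine equations of any fixed degree in two unknowns. We also leave open whether the two-row closure is always semialgebraic.
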